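\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\eps}{\epsilon}

\title{\bf What Averaging Buys in the Forest Lasso:\\
Sharp Rates for Ensembles of Spanning Tree Fusion Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion penalty on a spanning tree is much cheaper than one on the full
spatial graph, and averaging the fits from several trees has been proposed as
a way to recover the lost accuracy. We determine how much it can recover.
Consider $n$ sites of a planar grid, observed in Gaussian noise, and a
coefficient surface of total variation at most $vn$. The best average of $Q$
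tree lassos has worst-case mean squared error of exact order
\[
v^{2/3}Q^{-1/3}+v^{4/5}\log^{1/5}(1/v).
\]
Averaging therefore improves the rate by a power, but no number or choice of
trees reaches the rate $v$, which the graph lasso attains up to logarithms.
For clusters with bounded jumps the exponents are $4/5$ for one tree and $6/7$
for the best forest. The upper bounds are attained by explicit trees that
follow straight lines in different directions. Uniform and minimal random
spanning trees, in contrast, gain at most a constant factor from averaging.
For two clusters separated by a straight line, their optimally tuned error is
of exact order $n^{-2/5}$ for every $Q$.
\end{abstract}

\noindent{\it Keywords:} Ensemble methods; Forest lasso; Random spanning
trees; Spatial coefficient clustering; Total variation.

\section{Introduction}\label{sec:intro}

Fusion penalties are a standard tool for estimating regression coefficients
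that are constant on unknown spatial regions. One may penalize differences
across all edges of a neighborhood graph, which gives the graph lasso, or only
across the edges of a spanning tree \citep{li2019}. The tree lasso can be
solved exactly in $O(n\log n)$ operations in the denoising case
\citep{kolmogorov2016}, but it ignores many pairs of neighbors and is less
accurate.

\citet{zhang2024} proposed the forest lasso to get both speed and accuracy.
It fits the tree lasso on $Q$ random trees, averages the fits, and uses the
average to build a final tree with adaptive weights. In their simulations the
error falls as $Q$ grows, and three trees already beat the graph lasso. Their
theory assumes that the adaptive weights are good, and it does not study the
average that produces them. This leaves the basic questions about a forest
open. Does averaging improve the rate of convergence? Can enough trees replace
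the graph? How many trees are useful, and which ones?

We answer these questions for the averaged estimator on the planar grid. Our
contributions are the following.
\begin{itemize}
\item We find the worst-case risk of the best forest of $Q$ trees over a total
variation ball, up to constant factors, for every $Q$. It decreases like
$Q^{-1/3}$ and then stops at a level polynomially above the risk of the graph
lasso. The lower bound allows arbitrary trees, averaging weights and
tree-specific tuning parameters.

\item We construct a \emph{directional forest} that attains the bound. Its
gain rests on a new estimate for the one-dimensional fused lasso: two fits
along crossing lines have variances of order $\lambda^{-2}$, but covariance
only of order $\lambda^{-4}$.

\item We solve the same problem for clusters with bounded jumps, up to a factor
$\log^{1/7}$. The exponents change, and the lines are replaced by strips.

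\item We prove that the two standard random trees, uniform and minimal, give no
improvement in rate from averaging. This holds even for one fixed signal with
two clusters.
\end{itemize}
Table~\ref{tab} lists the rates when the total variation is of order
$\sqrt n$, as it is for a fixed number of clusters with regular boundaries.

\begin{table}[h]
\centering
\caption{Worst-case mean squared error at $v=n^{-1/2}$, with logarithms
omitted. The last row is known, and the others are proved here.}\label{tab}
\medskip
\begin{tabular}{lcc}
\hline
 & Bounded variation & Bounded clusters\\
\hline
Best single tree & $n^{-1/3}$ & $n^{-2/5}$\\
$Q$ uniform or minimal trees & $n^{-1/3}$ & at least $n^{-2/5}$\\
Best forest of $Q$ trees & $n^{-1/3}Q^{-1/3}+n^{-2/5}$ &
 $n^{-2/5}Q^{-1/5}+n^{-3/7}$\\
Graph lasso & $n^{-1/2}$ & $n^{-1/2}$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model}
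defines the model and the directional forest, Section~\ref{sec:theory} states
the results, and Section~\ref{sec:disc} discusses their scope. All proofs are
in the supplementary material.

\section{Related Works}\label{sec:related}

The closest work is that of \citet{padilla2018}. They run the fused lasso along
a depth-first search (DFS) ordering of a graph and obtain the rate $v^{2/3}$,
which is minimax when the graph is itself a tree of bounded degree. They also
propose averaging over several orderings and find it helpful in experiments.
Their guarantee for the average is the single-chain rate, by the triangle
inequality. On the full planar grid, \citet{hutter2016} show that the graph
lasso has error $O(v\log^2n)$, and \citet{sadhanala2016} show that this is
minimax up to logarithms. Pointwise analyses for a single graph have recently
been given by \citet{chatterjee2026} and \citet{tzhang2026}. We know of no
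earlier result showing that an average of tree lassos improves on the exponent
$2/3$, or that it cannot reach the exponent $1$.

Spanning trees have been combined in other ways. \citet{xu2020} project onto a
new tree at each step of gradient descent, and \citet{huang2025} study Bayesian
partitions generated by trees. For the quadratic fusion penalty,
\citet{pilavci2021} show that averaging over suitable random spanning forests
reproduces the full-graph estimator exactly. Our lower bounds show that
averages of tree lassos cannot reproduce even the full-graph rate. Purely
random regression forests can converge faster than their trees because
averaging reduces bias \citep{arlot2014,mourtada2020}. The gain in the present
paper comes from variance.

We borrow several tools. These are the level set description of the fused
lasso \citep{chambolle2005}, its Jacobian \citep{tibshirani2012}, its dynamic
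program \citep{johnson2013,kolmogorov2016}, the Gaussian variance lower bound
of \citet{cacoullos1982}, and the crossing estimates for random trees of
\citet{aizenman1999}. Relating the risk of a proximal estimator to a Gaussian
distance is in the spirit of \citet{oymak2016}. The order $\lambda^{-2}$ of the
variance of one chain fit is known from taut strings \citep{lifshits2015}.

\section{Model and Method}\label{sec:model}

Let $G$ be the nearest-neighbor graph on the $n=N^2$ sites
$\{s_1,\dots,s_n\}=\{1,\dots,N\}^2$. We observe
\begin{equation}\label{eq:model}
y_i=\beta_i+\eps_i,\qquad \eps_i\ \text{independent }N(0,1).
\end{equation}
Up to changes of sign and scale, this is the model
$y(s)=g(s)+x(s)\beta(s)+\eps(s)$ of \citet{zhang2024} with a known intercept
and one covariate $x(s)=\pm1$. It isolates the effect of the penalty.

For a graph $T$ on the sites, write $\TV_T(u)=\sum_{(i,j)\in T}|u_i-u_j|$. We
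study the two classes
\[
\BV(v)=\{\beta\in\mathbb R^n:\TV_G(\beta)\le vn\},\qquad
\CL(v)=\BV(v)\cap[0,1]^n .
\]
The second contains the indicator of every union of clusters, however
irregular, whose total boundary length is at most $vn$.

\subsection{Forests of Tree Lassos}

The tree lasso is
\[
f_{T,\lambda}(y)=\arg\min_u\ \tfrac12\|y-u\|^2+\lambda\TV_T(u).
\]
A \emph{forest of $Q$ trees} is an estimator
\begin{equation}\label{eq:forest}
\bar\beta=\sum_{q=1}^Qw_q\,f_{T_q,\lambda_q}(y),
\end{equation}
where the $T_q$ are spanning trees of $G$, $\lambda_q\ge0$, $w_q\ge0$ and
$\sum_qw_q=1$. These choices may be random with any joint law, but they do not
depend on the data. The averaging stage of the forest lasso has this form once
its tuning parameters are fixed. Put
\[
\Rk(\bar\beta,\beta)=n^{-1}\E\|\bar\beta-\beta\|^2,\qquad
\Rk_Q(\Theta)=\inf_{\bar\beta}\ \sup_{\beta\in\Theta}\Rk(\bar\beta,\beta),
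\]
where the infimum is over all forests of $Q$ trees.

\subsection{The Directional Forest}\label{sec:dir}

Fix an odd width $r\le N/3$. Split $\{1,\dots,N\}$ into $M$ intervals with odd
lengths in $[r,3r)$. To do so, take
$M\in\{\lfloor N/r\rfloor-1,\lfloor N/r\rfloor\}$ with the parity of $N$, and
give all intervals but the last the length $r$. Products of these intervals are
called \emph{cells}, and they are indexed by $(x_1,x_2)\in\{1,\dots,M\}^2$. For
$r=1$ the cells are the sites.

For a direction $\alpha\in[0,1]$, a \emph{track} is a nonempty level set of
\[
(x_1,x_2)\longmapsto x_1-\lfloor\alpha(x_1+x_2)\rfloor .
\]
When $x_1+x_2$ increases by one along a track, $x_1$ increases by zero or one.
A track is therefore a monotone staircase of adjacent cells. It starts in the
first row or column, so there are at most $2M$ tracks.

Turn each track into a path of $G$ that visits all its sites, one cell after
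another. For $r\ge3$ this is possible because a rectangle with odd sides of
length at least three has a Hamiltonian path between any two distinct corners.
For opposite corners, sweep the rows back and forth. For the two bottom
corners, climb the first column and then sweep the remaining rows downward. We
leave each cell at a corner that touches the next cell and differs from the
corner of entry.

Finally, join the paths into a spanning tree $T(\alpha)$ by adding fewer than
$2M$ edges of $G$. The \emph{directional forest} uses $T_q=T(q/Q)$, equal
weights $w_q=1/Q$ and a common $\lambda$.

\subsection{Tuning Parameters Selection}

Let $L=\log(1/v)$. For $\BV(v)$ we take
\begin{equation}\label{eq:tune1}
r=1,\qquad \lambda=\max\{(vQ)^{-1/3},(L/v)^{1/5}\}.
\end{equation}
For $\CL(v)$ we take
\begin{equation}\label{eq:tune2}
r=\text{the least odd integer}\ \ge\max\{(vQ)^{-1/5},(L/v)^{1/7}\},
\qquad\lambda=r^2 .
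\end{equation}
In both cases $\lambda$ decreases as trees are added. Each tree is
undersmoothed compared with its own best tuning.

\section{Theoretical Properties}\label{sec:theory}

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means
equality up to such constants. We assume $n^{-1/2}\le v\le v_0$, where $v_0$ is
a small absolute constant. For a set $S$ of sites, $\partial S$ is the number
of edges of the tree under discussion that have exactly one endpoint in $S$.

Two lemmas explain the rates. The first limits the variance reduction available
to any forest. For given $\beta$, $T$ and $\lambda$, let
$K=\E\nabla f_{T,\lambda}(\beta+\eps)$ be the mean Jacobian, and write
$K[S]=\sum_{i,j\in S}K_{ij}$.

\begin{lem}\label{lem:K}
The matrix $K$ is symmetric, positive semidefinite and doubly stochastic, and
$K_{ik}\ge K_{ij}$ whenever $k$ lies on the path of $T$ from $i$ to $j$. For
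every set $S$,
\begin{equation}\label{eq:stein}
K[S]\ge|S|-\lambda\,\partial S\,|S|^{1/2}.
\end{equation}
A nonrandom forest whose trees have mean Jacobians $K_1,\dots,K_Q$ satisfies
\begin{equation}\label{eq:bessel}
n\Rk(\bar\beta,\beta)\ge\Big\|\sum_qw_qK_q\Big\|_F^2 .
\end{equation}
\end{lem}

Every spanning tree of $G$ can be split into subtrees of size about $\lambda^2$
with fewer than two boundary edges on average. By \eqref{eq:stein}, the trace
of $K$ is then at least of order $n/\lambda^2$. Averaging preserves this bound,
so the variance per site is at least of order $\lambda^{-4}$. The second lemma
shows that crossing paths reach this order.

\begin{lem}\label{lem:chain}
Let $\lambda\ge1$ and let $(\xi_j)_{j\in\mathbb Z}$ be independent $N(0,1)$
variables. Almost surely, the fused lasso fit at $0$ on the chain
$\xi_{-\ell},\dots,\xi_\ell$ takes the same value $F$ for all large $\ell$.
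For every integer $k\ge0$,
\[
\E F^2\le\frac C{\lambda^2},\qquad
\E\big\{\E(F\mid\xi_{-k},\dots,\xi_k)^2\big\}\le\frac{C(k+1)}{\lambda^4}.
\]
\end{lem}

\begin{thm}\label{thm:bv}
For every $Q\ge1$,
\[
\Rk_Q(\BV(v))\asymp v^{2/3}Q^{-1/3}+v^{4/5}L^{1/5}.
\]
The directional forest with tuning \eqref{eq:tune1} attains this order.
\end{thm}

Trees stop being useful at $Q\asymp v^{-2/5}L^{-3/5}$, which is about $n^{1/5}$
when $v=n^{-1/2}$. The logarithm appears because a path in the grid must pass
through every distance from its starting point. This is the only step of the
lower bound that uses $T_q\subset G$. With $L$ replaced by $1$, the lower bound
holds for arbitrary trees of maximum degree four on the sites. In particular,
it applies to the averaged DFS fused lasso of \citet{padilla2018}.

The hardest signals in $\BV(v)$ are tall isolated spikes. Excluding them
changes the exponents, but a polynomial gap to the graph lasso remains.

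\begin{thm}\label{thm:cl}
For every $Q\ge1$,
\[
c\big(v^{4/5}Q^{-1/5}+v^{6/7}\big)\le\Rk_Q(\CL(v))\le
C\big(v^{4/5}Q^{-1/5}+v^{6/7}L^{1/7}\big).
\]
The lower bound already holds over the signals in $\CL(v)$ with values in
$\{0,1\}$. The directional forest with tuning \eqref{eq:tune2} attains the
upper bound.
\end{thm}

The proof exhibits a conflict between bias and variance. A tree can preserve
small square clusters only if its small subtrees are concentrated in space. Any
two such trees then overlap heavily, so their errors are correlated.

We turn to the usual random trees. The \emph{uniform} spanning tree is uniform
among all spanning trees of $G$. The \emph{minimal} spanning tree minimizes the
sum of independent uniform edge weights. Let $\beta^\circ$ be the indicator of
the left half of the grid, that is, of its first $\lfloor N/2\rfloor$ columns.

\begin{thm}\label{thm:random}
Let $T_1,\dots,T_Q$ all be uniform spanning trees, or all be minimal spanning
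trees, with any dependence between them. Put
$\bar\beta_\lambda=Q^{-1}\sum_qf_{T_q,\lambda}(y)$. Uniformly in $Q\ge1$,
\[
\text{\rm(a)}\quad
\inf_{\lambda}\sup_{\beta\in\BV(v)}\Rk(\bar\beta_\lambda,\beta)\asymp v^{2/3},
\qquad\quad
\text{\rm(b)}\quad
\inf_{\lambda}\Rk(\bar\beta_\lambda,\beta^\circ)\asymp n^{-2/5}.
\]
\end{thm}

In part (b) the tuning parameter may be chosen with knowledge of the signal.
The forest is still polynomially worse than the graph lasso, whose error at
$\beta^\circ$ is $O(n^{-1/2}\log^2n)$.

\section{Discussion}\label{sec:disc}

Averaging can improve the rate of the tree lasso, provided that the trees run
in different directions and are tuned jointly. It cannot close the gap to the
graph lasso. As far as these rates are concerned, the forest lasso can match
the graph lasso only through steps other than averaging.

Unequal edge weights can close the gap, as the following consequence of known
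results shows. Give each tree edge a weight equal to the number of grid edges
whose tree path uses it. There is a random spanning tree for which the expected
weight of every edge is polylogarithmic in $n$
\citep{racke2008,andersen2009}. The weighted penalty dominates $\TV_G$, so its
fit to pure noise is no larger in norm than that of the graph lasso. For
$\lambda=C\log n$ the latter has expected squared norm $O(\log n)$
\citep[Corollary~5]{hutter2016}. Lemma~\ref{lem:reduce}, whose proof allows
weights, then bounds the risk over $\BV(v)$ by $v$ times a power of $\log n$.

Several questions remain. We have not analyzed data-driven tuning or the
data-driven weights in the last stage of the forest lasso. Our model has a
regular grid, a known intercept and a single covariate of unit magnitude.
Finally, the factor $L^{1/7}$ in Theorem~\ref{thm:cl} is unresolved.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

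\section{Assumptions and Notations}

We use model \eqref{eq:model}, forests that are independent of the data, and
the range $1/N\le v\le v_0$. In particular $n\ge v^{-2}$ is large. We decrease
$v_0$ finitely many times without comment. For a vector $u$ and a set $S$, put
$u(S)=\sum_{i\in S}u_i$. We write $f$ for $f_{T,\lambda}$ and $f_i$ for its
$i$th coordinate. A \emph{subtree} is a nonempty set of sites that is connected
in $T$. All trees have maximum degree at most four.

\section{Supporting Lemmas}

\begin{lem}[Standard facts]\label{lem:basic}\
\begin{itemize}
\item[(i)] The residual $y-f(y)$ is the Euclidean projection of $y$ onto
\[
\{z:\langle z,u\rangle\le\lambda\TV_T(u)\text{ for all }u\}.
\]
\item[(ii)] For almost every $y$, the Jacobian $\nabla f(y)$ is the matrix that
averages over the blocks of a partition of $T$ into subtrees.
\item[(iii)] For every $t$, the set $\{i:f_i(y)>t\}$ is the smallest minimizer
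of $S\mapsto\lambda\,\partial S-y(S)+t|S|$.
\end{itemize}
\end{lem}

Part (i) is the Moreau decomposition, part (ii) is from \citet{tibshirani2012},
and part (iii) is from \citet{chambolle2005}. By (i), both $\phi=f$ and
$\phi=\mathrm{id}-f$ satisfy
\begin{equation}\label{eq:firm}
\|\phi(y)-\phi(y')\|^2\le\langle y-y',\phi(y)-\phi(y')\rangle .
\end{equation}
In particular both maps are $1$-Lipschitz. The map $f$ is odd and commutes with
adding a constant. By (ii), each $f_i$ is nondecreasing in every coordinate.
Oddness and the Gaussian Poincar\'e inequality give
\begin{equation}\label{eq:poinc}
\E f_i(\eps)=0,\qquad\E f_i(\eps)^2\le1 .
\end{equation}

\begin{lem}\label{lem:reduce}
For all vectors $\beta$, $\beta'$ and $\eps$,
\[
\|f(\beta+\eps)-\beta-f(\eps)\|\le\|\beta-\beta'\|+\{2\lambda\TV_T(\beta')\}^{1/2}.
\]
\end{lem}

\begin{proof}
With $\pi=\mathrm{id}-f$, the left side is $\|\pi(\beta+\eps)-\pi(\eps)\|$.
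Replacing $\beta$ by $\beta'$ changes it by at most $\|\beta-\beta'\|$. By
\eqref{eq:firm} and Lemma~\ref{lem:basic}(i),
\[
\|\pi(\beta'+\eps)-\pi(\eps)\|^2
\le\langle\beta',\pi(\beta'+\eps)-\pi(\eps)\rangle\le2\lambda\TV_T(\beta').
\qedhere
\]
\end{proof}

\begin{lem}\label{lem:noise}
Let $X_S=|\eps(S)|-|S|/8-\lambda\,\partial S/2$, and let $\Gamma\ge0$ be the
maximum of $X_S$ over all sets $S$. Put $\eta=e^{-\lambda/16}+e^{-n/128}$. If
$\lambda$ exceeds an absolute constant, then
\[
\E\Gamma\le Cn\eta,\qquad \E|f_i(\eps)|\le1/8+C\eta^{1/2}\quad\text{for all }i.
\]
\end{lem}

\begin{proof}
With $z=e^{-\lambda/16}$ we have
$\E e^{X_S/8}\le2e^{-|S|/128}z^{\partial S}$. A subtree containing $i$ can be
explored from $i$, recording whether each edge met is internal or on the
boundary. Hence at most $\binom{s-1+k}{k}$ such subtrees have $s$ sites and $k$
boundary edges. Only the whole tree has $k=0$, and
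\[
\sum_{k\ge1}\binom{s-1+k}{k}z^k=(1-z)^{-s}-1\le sz\,e^{s/256}
\]
for small $z$. So the sum of $\E e^{X_S/8}$ over subtrees $S\ni i$ is at most
$C\eta$.

Splitting a set into its components shows that $\Gamma$ is at most the sum of
$(X_S)_+\le8e^{X_S/8}$ over all subtrees. This gives the first bound. If
$|f_i(\eps)|>1/8$, apply Lemma~\ref{lem:basic}(iii) to $\eps$ or $-\eps$ with
$t=1/8$. The component $S$ of the level set that contains $i$ has $X_S\ge0$.
Thus $\Pb(|f_i(\eps)|>1/8)\le C\eta$, and the second bound follows from
\eqref{eq:poinc} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{lem:part}
Let $m\ge1$ be an integer. A tree with at least $m$ sites can be partitioned
into subtrees with sizes in $[m,4m]$.
\end{lem}

\begin{proof}
Root the tree at a leaf. Repeatedly choose a deepest site with at least $m$
remaining descendants, itself included, and remove them. Each removed block has
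at most $3(m-1)+1$ sites. Fewer than $m$ sites are left at the end. They form a
connected set, which we merge with an adjacent block.
\end{proof}

A \emph{tile} $B$ is a square of sites. If its side is $r$, let $B^j$ be the
concentric square of side $(2j+1)r$. Let $Z_j(B)$ be the number of components
of the subgraph induced by $T$ on $B^j$ that meet $B$.

\begin{lem}\label{lem:abnw}
Let $T$ be the uniform or the minimal spanning tree of $G$. There are absolute
constants $\kappa\in\mathbb N$ and $\gamma,C_0>0$ with the following
properties.
\begin{itemize}
\item[(i)] $\E Z_\kappa(B)^2\le C$ and $\Pb\{Z_j(B)\ge2\}\le Cj^{-\gamma}$,
whenever the enlarged tile lies in the grid.
\item[(ii)] If $B^{3\kappa+1}$ lies in the grid, there is a set $B^*$,
depending on $T$, with $B\subset B^*\subset B^{2\kappa}$ and
$\E\,\partial B^*\le C_0$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is due to \citet[Sections 4--6]{aizenman1999}. They consider the tree
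on an annulus with free inner and wired outer boundary, and the number of its
disjoint traversals of the annulus. For both models, uniformly in the scale,
this number has a geometric tail when the ratio of the radii is a suitable
constant. The probability that it is at least two decays as a power of that
ratio. For an annulus that surrounds $B$ inside $B^j$, their free--wired
bracketing shows that this number stochastically dominates $Z_j(B)$. Indeed,
wiring the outside only deletes edges, every resulting component reaches the
outer boundary, and freeing the inside only adds edges in the annulus.

For (ii), the ring $B^{2\kappa+1}\setminus B^{2\kappa}$ consists of a bounded
number of translates $B'$ of $B$, and each $(B')^\kappa$ is disjoint from
$B^\kappa$. A component counted by $Z_\kappa(B)$ and one counted by
$Z_\kappa(B')$ are disjoint subtrees, so a single edge of $T$ separates them.
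Delete one such edge for every pair, and let $B^*$ be the set of sites still
connected to $B$. It cannot reach the ring, and
$\partial B^*\le Z_\kappa(B)\sum_{B'}Z_\kappa(B')$. Now apply (i) and the
Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of Lemma \ref{lem:K}}

The averaging matrices in Lemma~\ref{lem:basic}(ii) have all the structural
properties claimed for $K$, and expectation preserves them. Gaussian
integration by parts gives $K_{ij}=\E\{f_i(y)\eps_j\}$. By
Lemma~\ref{lem:basic}(i), the sum $\sum_{i\in S}f_i(y)$ differs from
$\beta(S)+\eps(S)$ by at most $\lambda\,\partial S$. Multiplying by $\eps(S)$
and taking expectations gives \eqref{eq:stein}. The $\eps_j$ are orthonormal in
$L^2$, so Bessel's inequality gives
\[
\E(\bar\beta_i-\beta_i)^2\ge\sum_j\{\E(\bar\beta_i\eps_j)\}^2 .
\]
Summing over $i$ gives \eqref{eq:bessel}. \qed

\section{Proof of Lemma \ref{lem:chain}}

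\paragraph{Step 1: a representation of the fit.}
Let $[x]$ denote $x$ clipped to $[-\lambda,\lambda]$. On a finite chain, fix
$t$ and define
\[
a_{j+1}=[a_j+\xi_j-t],\qquad a'_{j-1}=[a'_j+\xi_j-t],
\]
starting from zero at the left and right ends respectively. Consider maximizing
$\xi(S)-t|S|-\lambda\,\partial S$. By induction, $a_j$ is the best contribution
of the sites and edges to the left of $j$ when $j\in S$, minus the best when
$j\notin S$. The same holds for $a'_j$ on the right. By
Lemma~\ref{lem:basic}(iii), the fit $F$ at $0$ satisfies
\begin{equation}\label{eq:cavity}
F>t\iff\xi_0-t+a_0+a'_0>0 .
\end{equation}
A value $\xi_j>2\lambda+t_0$ resets either recursion to $\lambda$ for all
$|t|\le t_0$. For every $t_0$, such values almost surely occur arbitrarily far
out on both sides. Since $|F|\le|\xi_0|+2\lambda$, the recursions and the fit
stabilize as the chain grows, and \eqref{eq:cavity} holds in the limit.

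In the limit, $(a_j)$ is stationary and $a_j$ depends only on $(\xi_i)_{i<j}$.
The variable $a'_j$ has the same law and depends only on $(\xi_i)_{i>j}$.

\paragraph{Step 2: the stationary law.}
For $t>0$, a variable $a$ with this law satisfies
\begin{equation}\label{eq:stat}
\Pb(a\ge-\lambda/2)\le e^{-t\lambda},\qquad
\sup_x\Pb(|a-x|\le1)\le C(t+1/\lambda).
\end{equation}
For the first bound, go back to the last visit to $-\lambda$. This shows that
$a_0+\lambda\le\sup_{k\ge0}\sum_{j=-k}^{-1}(\xi_j-t)$. Since
$\E e^{2t(\xi_j-t)}=1$, the martingale maximal inequality gives the claim.

For the second bound we may assume $t\le1$. Let $\xi$ be an independent
standard normal variable, and put $u=a+\xi-t$ and $o=|u-[u]|$. Then $[u]$ has
the law of $a$, and $u^2-[u]^2\ge2\lambda o$. Hence
\[
2\lambda\,\E o\le\E u^2-\E a^2=1+t^2-2t\,\E a\le2+2t\lambda .
\]
Using stationarity again,
\[
\E|a+\xi-x|-\E|a-x|\le t+\E o\le2t+1/\lambda .
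\]
The function $z\mapsto\E|z+\xi|-|z|$ is nonnegative, and it is at least $c$ on
$[-1,1]$. This proves \eqref{eq:stat}.

If $F>t>0$, then $a_0\ge-\lambda/2$, or $a_0'\ge-\lambda/2$, or
$\xi_0>t+\lambda$. Thus $\Pb(F>t)\le3e^{-t\lambda}$. By symmetry,
$\E F^2\le C\lambda^{-2}$ and $\E F^4\le C\lambda^{-4}$.

\paragraph{Step 3: conditioning on a window.}
By the bound on $\E F^2$ we may assume $k+1\le\lambda^2$. Let $\mathcal F$ be
generated by $\xi_{-k},\dots,\xi_k$. Let $W$ be one plus the largest value of
$|\xi(I)|$ over intervals $I\subset[-k,k]$. Doob's inequality gives
$\E W^4\le C(k+1)^2$.

Fix $t>0$ and put $a=a_{-k}$ and $a'=a'_k$. These are independent of each other
and of $\mathcal F$. Follow the recursion from its last visit to $-\lambda$ in
$[-k,0]$, or from $-k$ if there is none. This gives $a_0\le a+W$. The last
visit to $\lambda$ gives $a_0\ge a-W-kt$ in the same way. The same bounds hold
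on the right. By \eqref{eq:cavity}, the events $\{F>t\}$ and $\{a+a'>0\}$ can
differ only if
\[
-3W\le a+a'\le3W+(2k+1)t .
\]
Suppose that $3W\le\lambda$. Then one of $a,a'$ is at least $-\lambda/2$, and
given its value the other lies in an interval of length $6W+(2k+1)t$. By
\eqref{eq:stat},
\[
|\Pb(F>t\mid\mathcal F)-\Pb(a+a'>0)|
\le Ce^{-t\lambda}(t+1/\lambda)\{W+(k+1)t\}.
\]
Replacing $\xi$ by $-\xi$ gives the same bound for $\Pb(F<-t\mid\mathcal F)$,
with the same number $\Pb(a+a'>0)$. Subtract the two and integrate over $t>0$.
On the event $\{3W\le\lambda\}$ we obtain
\[
|\E(F\mid\mathcal F)|\le C\{W\lambda^{-2}+(k+1)\lambda^{-3}\}.
\]
The right side has second moment at most $C(k+1)\lambda^{-4}$. The
complementary event contributes at most
$(\E F^4)^{1/2}\,\Pb(3W>\lambda)^{1/2}\le C(k+1)\lambda^{-4}$. \qed

\section{Proof of Theorems \ref{thm:bv} and \ref{thm:cl}}

\subsection{Upper Bounds}

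Consider the directional forest with $\lambda\ge r$, and write
$f^q=f_{T_q,\lambda}$. Extend the noise along each track path of each tree to a
two-sided sequence, using fresh independent $N(0,1)$ variables every time. Let
$F^q_i$ be the limiting fit of Lemma~\ref{lem:chain} at site $i$, along its
path in $T_q$. Then
\begin{equation}\label{eq:split}
\bar\beta-\beta=\frac1Q\sum_qF^q+\frac1Q\sum_q\{f^q(\eps)-F^q\}
+\frac1Q\sum_q\{f^q(y)-\beta-f^q(\eps)\}.
\end{equation}
We bound the three terms in turn.

\paragraph{The variance term.}
Suppose that two cells share both an $\alpha$-track and an $\alpha'$-track, and
let $u$ and $u_0$ be their values of $x_1+x_2$. Then
\[
\lfloor\alpha u\rfloor-\lfloor\alpha u_0\rfloor
=\lfloor\alpha'u\rfloor-\lfloor\alpha'u_0\rfloor,
\]
so $|u-u_0|<2/|\alpha-\alpha'|$. For $q\ne q'$, all sites common to the two
paths through $i$ therefore lie within $Cr^2Q/|q-q'|$ steps of $i$ along either
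path. Given the noise at these common sites, $F_i^q$ and $F_i^{q'}$ are
independent. The Cauchy--Schwarz and Jensen inequalities and
Lemma~\ref{lem:chain} give
\[
\E F_i^qF_i^{q'}\le C\lambda^{-4}\min\{r^2Q/|q-q'|,\ \lambda^2\}.
\]
Summing over $q$ and $q'$,
\begin{equation}\label{eq:var}
\E\Big(\frac1Q\sum_qF_i^q\Big)^2
\le\frac C{Q\lambda^2}+\frac C{\lambda^4}\int_0^1\min\Big(\frac{r^2}x,\lambda^2\Big)dx
\le\frac C{Q\lambda^2}+\frac{Cr^2\log(e\lambda)}{\lambda^4}.
\end{equation}

\paragraph{The boundary term.}
Take the subgradient equations for a sufficiently long extension of each path,
and restrict them to the sites of the grid. They are the subgradient equations
for $T_q$ at the point $F^q$, except for one term at each end of a path and one
at each end of an added edge. Each of these terms has size at most $\lambda$.
Hence $F^q=f^q(\eps+\zeta)$, where $\|\zeta\|_\infty\le6\lambda$ and $\zeta$ is
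supported on a nonrandom set of at most $8M$ sites. By \eqref{eq:firm},
\eqref{eq:poinc} and Lemma~\ref{lem:chain},
\begin{equation}\label{eq:bdry}
\E\|F^q-f^q(\eps)\|^2\le\E\langle\zeta,F^q-f^q(\eps)\rangle\le C\lambda M .
\end{equation}
This is at most $C\lambda vn/r$, because $M\le N/r$ and $N\le vn$.

\paragraph{The signal term.}
For $\beta\in\BV(v)$ and $r=1$, apply Lemma~\ref{lem:reduce} with
$\beta'=\beta$. Together with \eqref{eq:split}--\eqref{eq:bdry}, this gives
\[
\Rk(\bar\beta,\beta)\le
C\Big\{v\lambda+\frac1{Q\lambda^2}+\frac{\log(e\lambda)}{\lambda^4}\Big\}.
\]
The choice \eqref{eq:tune1} proves the upper bound in Theorem~\ref{thm:bv}.

For $\beta\in\CL(v)$, let $\beta'$ be its average over each cell. On a
rectangle with sides at most $6r$, the $\ell_1$ distance from $\beta$ to its
mean is at most $6r$ times its variation inside the rectangle. This follows by
averaging first along rows and then along columns. Applied to single cells, it
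gives
\[
\|\beta-\beta'\|^2\le\|\beta-\beta'\|_1\le Crvn .
\]
Applied to the union of two adjacent cells, it bounds the difference of their
means by $C/r$ times the variation inside the union. Every cell is a subtree of
$T_q$, so at most one tree edge joins two given cells. Thus
$\TV_{T_q}(\beta')\le Cvn/r$. With $\lambda=r^2$, Lemma~\ref{lem:reduce} and
\eqref{eq:split}--\eqref{eq:bdry} give
\[
\Rk(\bar\beta,\beta)\le C\Big\{vr+\frac1{Qr^4}+\frac{\log(er)}{r^6}\Big\}.
\]
The choice \eqref{eq:tune2} proves the upper bound in Theorem~\ref{thm:cl}.

\subsection{Lower Bounds}

We first draw three consequences from Lemma~\ref{lem:K}. They hold at every
signal $\beta$.

\begin{lem}\label{lem:blocks}
Let $m$ be an integer with $\max(2,64\lambda^2)\le m\le n$. Partition $T$ into
subtrees $S$ with sizes in $[m,4m]$. Then $\sum_SK[S]\ge n/2$, and
\[
\operatorname{tr}K\ge\frac n{8m},\qquad\|K\|_F^2\ge\frac n{16m}.
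\]
Put $\psi_{ij}=(1+\|s_i-s_j\|_1)^{-1}$ if $\|s_i-s_j\|_1\le\sqrt m$, and
$\psi_{ij}=0$ otherwise. Then $\|\psi\|_F^2\le Cn\log m$. If $T\subset G$, then
also $\langle K,\psi\rangle\ge cn(\log m)/m$.
\end{lem}

\begin{proof}
Contracting the blocks gives a tree with at most $n/m$ vertices, so
$\sum_S\partial S\le2n/m$. By \eqref{eq:stein},
\[
\sum_SK[S]\ge n-4\lambda n/\sqrt m\ge n/2 .
\]
The trace bound follows from $K[S]\le|S|\sum_{i\in S}K_{ii}$. The Frobenius
bound follows from the Cauchy--Schwarz inequality and $\sum_S|S|^2\le4mn$. The
bound on $\|\psi\|_F$ holds because at most $4d$ sites lie at distance $d\ge1$
from a given site.

Let $p_i$ be the sum of $K_{ij}$ over the sites $j$ in the block of $i$. If at
least half of $p_i$ comes from sites within distance $\sqrt m$ of $s_i$, then
$\sum_jK_{ij}\psi_{ij}\ge cp_i/\sqrt m$. Otherwise some farther site $j$ has
$K_{ij}\ge p_i/(8m)$. The tree path from $i$ to $j$ passes through every
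distance $0,1,\dots,\lfloor\sqrt m\rfloor$, and $K_{ik}\ge K_{ij}$ along it. In
both cases $\sum_jK_{ij}\psi_{ij}\ge cp_i(\log m)/m$. Sum over $i$.
\end{proof}

\paragraph{A prior of sparse square clusters.}
Fix an odd $r$ and a height $h\ge1$ such that
\[
v^{-1/8}\le b:=rh\le v^{-1/3}.
\]
Use the cells of Section~\ref{sec:dir}. Let $U$ be the union of
$\lfloor vn/(12b)\rfloor$ cells chosen uniformly without replacement, and set
$\beta=h\mathbf1_U$. Each cell contributes at most $12b$ to the variation, so
$\beta\in\BV(v)$. The probability $\rho$ that a given site belongs to $U$
satisfies
\[
\frac{v^{4/3}}{24}\le\frac{vr}{24h}\le\rho\le v^{2/3}.
\]
Define the fraction of the signal lost by a tree as
\[
\ell(T,\lambda)=\frac1{h\rho n}\,\E\sum_{i\in U}\{h+f_i(\eps)-f_i(\beta+\eps)\},
\]
where the expectation is over $U$ and $\eps$. Every summand is nonnegative by
monotonicity. The terms $f_i(\eps)$ have mean zero, so the Cauchy--Schwarz
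inequality gives, for any nonrandom forest,
\begin{equation}\label{eq:bias}
\E_U\Rk(\bar\beta,\beta)\ge\rho h^2\Big\{\sum_qw_q\ell(T_q,\lambda_q)\Big\}^2
\ge\frac{vb}{24}\Big\{\sum_qw_q\ell(T_q,\lambda_q)\Big\}^2 .
\end{equation}
The next lemma shows that a tree which loses little signal must put much of its
Jacobian inside the cells.

\begin{lem}\label{lem:local}
Let $\delta=10^{-6}$. If $\ell(T,\lambda)\le\delta$, then $\lambda\le C_1br$
for an absolute constant $C_1$. Moreover, at every signal,
\[
\sum_{\text{\rm cells }R}K[R]\ge cn/b^2 .
\]
\end{lem}

\begin{proof}
If $\lambda\le b/\delta$, the first claim is clear. The second then follows
from the trace bound in Lemma~\ref{lem:blocks} with
$m=\lceil64b^2/\delta^2\rceil$. So assume $\lambda>b/\delta$. Then
$\lambda\ge v^{-1/8}$, and Lemma~\ref{lem:noise} gives
$\E\Gamma\le\delta\rho n$.

\emph{Step 1: a level set covers most of $U$ and cuts few edges.}
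Let $A=\{i:f_i(\beta+\eps)>h/2\}$. Comparing $A$ with the empty set in
Lemma~\ref{lem:basic}(iii) gives
$\lambda\,\partial A+h|A|/2\le h|U|+\eps(A)$. Hence
$\lambda\,\partial A/2+h|A|/4\le h|U|+\Gamma$, and
\[
\E\,\partial A\le4h\rho n/\lambda,\qquad\E|A|\le8\rho n .
\]
The same comparison for $A_0=\{i:f_i(-\eps)>1/4\}$ gives $|A_0|\le8\Gamma$. At
a site of $U\setminus(A\cup A_0)$, the summand in $\ell(T,\lambda)$ is at least
$h/4$. Therefore
\[
\E|U\setminus A|\le4\delta\rho n+8\,\E\Gamma\le12\delta\rho n .
\]

\emph{Step 2: small subtrees are concentrated in cells.}
Put $s=\min(\lfloor\delta\lambda/h\rfloor,n)\ge1$. Take any nonrandom partition
of $T$ into subtrees with sizes in $[s,4s]$. Let $I_i$ and $R_i$ be the block
and the cell of site $i$. Call $i$ \emph{good} if $|I_i\cap R_i|\ge\delta s$,
and \emph{bad} otherwise. Every bad site $i\in U$ belongs to one of four
groups.
\begin{itemize}
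\item Sites with $i\notin A$. Their expected number is at most
$12\delta\rho n$.
\item Sites with $i\in A$ and $I_i\not\subset A$. Such a block contains a
boundary edge of $A$, so their expected number is at most
$4s\,\E\,\partial A\le16\delta\rho n$.
\item Sites with $I_i\subset A$ and $|I_i\cap U|\le\sqrt\delta\,s$. Their
expected number is at most $\sqrt\delta\,\E|A|\le8\sqrt\delta\,\rho n$.
\item Sites with $|I_i\cap U|>\sqrt\delta\,s$. For bad $i$ we have
$\E(|I_i\cap U|\mid i\in U)\le\delta s+4\rho s\le2\delta s$. By Markov's
inequality, their expected number is at most $2\sqrt\delta\,\rho n$.
\end{itemize}
Being bad does not depend on $U$. Dividing by $\rho$, we find that at most
$38\sqrt\delta\,n\le n/8$ sites are bad.

In particular a good site exists, so $\delta s\le9r^2$. Since
$r^2\le v^{-2/3}$ and $n\ge v^{-2}$, this forces $s<n$. Thus
$s\ge\delta\lambda/(2h)$, and $\lambda\le18\delta^{-2}hr^2$. This is the first
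claim.

\emph{Step 3: transfer to the Jacobian.}
Now $m=\lceil64\lambda^2\rceil\le Cv^{-4/3}\le n$. Partition $T$ into subtrees
$S$ with sizes in $[m,4m]$. Partition each of these into subtrees with sizes in
$[s,4s]$, and apply Step 2 to the finer partition. Let $S'$ be the set of good
sites of $S$. Since $K$ is doubly stochastic,
$K[S']\ge K[S]-2|S\setminus S'|$. By Lemma~\ref{lem:blocks},
$\sum_SK[S']\ge n/4$.

Every cell that meets $S'$ contains at least $\delta s$ sites of $S$, so there
are at most $4m/(\delta s)$ such cells. Since $K$ is positive semidefinite,
\[
K[S']\le\frac{4m}{\delta s}\sum_RK[S'\cap R].
\]
Sum over $S$ and use the nonnegativity of the entries of $K$. This gives
\[
\sum_RK[R]\ge\frac{\delta sn}{16m}\ge\frac{cn}{h\lambda}\ge\frac{cn}{b^2}.
\qedhere
\]
\end{proof}

\paragraph{Completion of the proof.}
We bound the risk averaged over the prior. The prior does not depend on the
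forest, so we may condition on the forest and treat it as nonrandom.

If $\sum_qw_q\ell(T_q,\lambda_q)>\delta/2$, then \eqref{eq:bias} gives risk at
least $cvb$. Otherwise the trees with $\ell(T_q,\lambda_q)\le\delta$ have total
weight at least $1/2$. Lemma~\ref{lem:local} applies to these trees, and so
does Lemma~\ref{lem:blocks} with the common value
$m=\lceil64C_1^2b^2r^2\rceil\le n$. Put $\bar K=\sum_qw_qK_q$. All entries of
all $K_q$ are nonnegative, so the remaining trees may be dropped in the
following three estimates:
\begin{align*}
\|\bar K\|_F^2&\ge\sum_qw_q^2\|K_q\|_F^2\ge\frac{cn}{Qb^2r^2},\\
\|\bar K\|_F^2&\ge\frac{(\sum_R\bar K[R])^2}{\sum_R|R|^2}\ge\frac{cn}{b^4r^2},\\
\|\bar K\|_F^2&\ge\frac{\langle\bar K,\psi\rangle^2}{\|\psi\|_F^2}
\ge\frac{cn\log b}{b^4r^4}.
\end{align*}
By \eqref{eq:bessel}, every forest therefore satisfies
\[
\E_U\Rk(\bar\beta,\beta)\ge c\min\Big\{vb,\
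\frac1{Qb^2r^2}+\frac1{b^4r^2}+\frac{\log b}{b^4r^4}\Big\}.
\]
For Theorem~\ref{thm:bv}, take $r=1$ and
$h=\max\{(vQ)^{-1/3},(L/v)^{1/5}\}$. For Theorem~\ref{thm:cl}, take $h=1$ and
let $r$ be the least odd integer that is at least
$\max\{(vQ)^{-1/5},v^{-1/7}\}$. The signal then has values in $\{0,1\}$. In
both cases $b$ lies in the required range and the minimum is at least $cvb$,
which is the stated rate. For trees not contained in $G$, omit the third
estimate and replace $L$ by $1$. \qed

\section{Proof of Theorem \ref{thm:random}}

\paragraph{Step 1: two variance bounds.}
For every signal $\beta$, if $\lambda\le\Lambda$ and $1\le\Lambda\le cN$, then
\begin{equation}\label{eq:novar}
\Rk(\bar\beta_\lambda,\beta)\ge c\Lambda^{-2}.
\end{equation}
To prove this, let $\bar K$ be the expectation of $K$ over the tree. By
\eqref{eq:bessel} and Jensen's inequality,
$n\Rk(\bar\beta_\lambda,\beta)\ge\|\bar K\|_F^2$. Choose at least $cn/r^2$
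tiles $B$ of side $r=\lceil2(4\kappa+1)C_0\Lambda\rceil$ whose enlargements
$B^{3\kappa+1}$ are disjoint and lie in the grid. By \eqref{eq:stein} and
Lemma~\ref{lem:abnw}(ii),
\[
\bar K[B^{2\kappa}]\ge\E K[B^*]\ge r^2-\Lambda C_0(4\kappa+1)r\ge r^2/2 .
\]
By the Cauchy--Schwarz inequality, each tile contributes at least $c$ to
$\|\bar K\|_F^2$. This proves \eqref{eq:novar}.

In the other direction, every tree satisfies
\begin{equation}\label{eq:null}
\E\|f_{T,\lambda}(\eps)\|^2\le C(n\lambda^{-2}+\lambda),\qquad\lambda\ge2 .
\end{equation}
Indeed, a DFS chain $P$ of $T$ has $\TV_P\le2\TV_T$
\citep[Lemma~1]{padilla2018}. By Lemma~\ref{lem:basic}(i), $\|f(\eps)\|$ is the
distance from $\eps$ to a set that grows with the penalty. Hence
$\|f_{T,\lambda}(\eps)\|\le\|f_{P,\lambda/2}(\eps)\|$. Now use
Lemma~\ref{lem:chain} and the argument for \eqref{eq:bdry}, applied to the
single path $P$.

\paragraph{Step 2: part (a).}
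By convexity, the risk of the average is at most the risk of one random tree.
Lemma~\ref{lem:reduce} and \eqref{eq:null} with $\lambda=v^{-1/3}$ give the
upper bound.

For the lower bound, use the prior above with $r=1$ and $b=h=v^{-1/3}$. If
$\lambda>C_1b$, Lemma~\ref{lem:local} shows that $\ell(T,\lambda)>\delta$ for
every tree. Then \eqref{eq:bias} gives risk at least $cv^{2/3}$. If
$\lambda\le C_1b$, the same bound follows from \eqref{eq:novar}.

\paragraph{Step 3: the upper bound in part (b).}
Let $H$ be the left half of the grid and $r=2\lfloor N^{1/5}/2\rfloor$. Stack
disjoint tiles $B$ of side $r$ along the boundary of $H$, each bisected by that
boundary. Keep those for which $B^{3\kappa+1}$ lies in the grid. There are of
order $N/r$ such tiles, and they contain all but $Cr$ of the grid edges leaving
$H$. The set $H'=H\cup\bigcup_BB^*$ satisfies
\[
|H'\setminus H|\le CNr,\qquad\E\,\partial H'\le CN/r+Cr .
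\]
Apply Lemma~\ref{lem:reduce} with $\beta'=\mathbf1_{H'}$ and $\lambda=r^2$.
Together with \eqref{eq:null} and convexity, this gives
\[
n\Rk(\bar\beta_\lambda,\beta^\circ)\le C(n/r^4+Nr+r^3)\le CN^{6/5}=Cn^{3/5}.
\]

\paragraph{Step 4: the lower bound in part (b).}
For $\lambda\le N^{2/5}$ the claim follows from \eqref{eq:novar}. Assume
$\lambda>N^{2/5}\ge r^2$, and fix one of the tiles $B$ from Step 3. We show
that the bias is bounded below on a fixed fraction of $B$.

For $t\in[0,1]$ let $A_t=\{i:f_i(y)>t\}$. Let $Y_t$ be the number of tree edges
inside $B$ with exactly one endpoint in $A_t$. Then
$\partial(A_t\setminus B^*)\le\partial A_t-Y_t+\partial B^*$. Comparing $A_t$
with $A_t\setminus B^*$ in Lemma~\ref{lem:basic}(iii) gives
\[
\lambda Y_t\le\lambda\,\partial B^*+\sum_{i\in B^{2\kappa}}|y_i-t| .
\]
Hence $\E Y_t\le C_2$ for an absolute constant $C_2$.

By Lemma~\ref{lem:abnw}(i), fix $j$ such that $\Pb(Z_j\ge2)\le1/8$ for all
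tiles. Choose $\lceil8C_2\rceil$ congruent tiles $B'$ with even side at least
$cr$, each bisected by the boundary of $H$, whose enlargements $(B')^j$ are
disjoint and lie in $B$. Pair each site $i\in B'\cap H$ with its mirror image
$i'\in B'\setminus H$. Suppose that $Z_j(B')=1$, $i\in A_t$ and
$i'\notin A_t$. Then $(B')^j$ contains an edge counted by $Y_t$. It follows
that the average of $\Pb(i\in A_t,\ i'\notin A_t)$ over all pairs is at most
$1/8+1/8=1/4$.

Monotonicity gives $f(\eps)\le f(y)\le f(\eps)+1$, so
\[
f_i(y)-f_{i'}(y)\le\int_0^1\mathbf1\{i\in A_t,\ i'\notin A_t\}\,dt
+|f_i(\eps)|+|f_{i'}(\eps)| .
\]
By Lemma~\ref{lem:noise}, each of the last two terms has mean at most $1/4$.
The average of $\E\{f_i(y)-f_{i'}(y)\}$ over the pairs is therefore at most
$3/4$, whereas $\beta^\circ_i-\beta^\circ_{i'}=1$. Here the expectation
includes the tree, so $\E f(y)=\E\bar\beta_\lambda$ for every $Q$. Thus the
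squared bias summed over $B$ is at least $cr^2$. Summing over the tiles gives
$n\Rk(\bar\beta_\lambda,\beta^\circ)\ge cNr\ge cn^{3/5}$. \qed

\end{document}
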